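# Lower Bounds for Sequences of Maximum Weight Matchings with Small Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Let G be a graph on n vertices with edge weights w in {1,…,W}. The algorithm of Huang and Kavitha finds an optimal matching for each of the W weight functions w − λ, λ = W−1,…,0, using one unweighted matching instance for each. The union of these matchings has at most nW/2 edges, and for every k it contains a heaviest matching with at most k edges. We ask whether fewer edges, or fewer instances, would do.

For W ≤ √n, we construct bipartite graphs in which Ω(W) of these optimal matchings are unique, pairwise disjoint and of size Ω(n). So Θ(nW) edges are needed. For √n ≤ W ≤ n², the construction gives Ω(n^{4/3}W^{1/3}). In bipartite graphs some restriction on W is necessary, since O(n^{9/7}W^{4/7}) edges always suffice. If a factor 1 − ε may be lost, where (nW)^{−2/3} ≤ ε ≤ 1/2, then the worst-case number of edges in general graphs is Θ(n·min{W, n, ε^{−1/2}}). Finally, for 16 ≤ W ≤ n, a deterministic reduction that builds its unweighted instances edge by edge and finds all W optimal values needs Ω(W/log n) instances with O(n) vertices.

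These bounds are unconditional. They concern the whole sequence of W optima, not a single maximum weight matching.

## 1 Introduction

We consider a graph G = (V,E) with at most n vertices and weights w : E → {1,…,W}. For a *shift* λ ∈ {0,…,W} and a matching M, put w_λ(M) = w(M) − λ|M|. Let φ(λ) be the maximum of w_λ, and call a matching that attains it *λ-optimal*. Let μ(k) be the largest weight of a matching with at most k edges.

Huang and Kavitha [9] compute a maximum weight matching in W iterations, each of which solves an unweighted problem. Their i-th iteration yields a matching T_i, and T_i is (W−i)-optimal. Indeed, T_i is what their algorithm returns when the input is its own i-th starting graph, whose weights are w − (W−i). So the algorithm solves all the shifted problems.

Call a subgraph H an *ε-preserver* if μ_H(k) ≥ (1−ε)μ_G(k) for every k, and a *preserver* if this holds with ε = 0. A subgraph is a preserver exactly when it contains a λ-optimal matching for every shift (Proposition 2.1). Thus T_1 ∪ … ∪ T_W is a preserver with at most nW/2 edges.

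One might expect this bound to be wasteful. The whole run makes at most n/2 augmentations, and consecutive iterations shift the weights by only one unit. The classical example with many disjoint optima is the assignment instance of Machol and Wien [14], with costs xy for x,y ∈ {1,…,q}. Its cheapest k-edge matching is the antidiagonal x + y = k + 1. It needs weights of order q², so disjoint copies of it give a lower bound of only Ω(n√W) for W ≤ n². We know of no better bound in the literature. Table 1 shows what we prove.

| Range | Lower bound (this work) | Upper bound |
|---|---|---|
| W ≤ n^{1/2} | Ω(nW) | O(nW), from [9] |
| n^{1/2} ≤ W ≤ n^{2/3} | Ω(n^{4/3}W^{1/3}) | O(nW), from [9] |
| n^{2/3} ≤ W ≤ n | Ω(n^{4/3}W^{1/3}) | O(n^{9/7}W^{4/7}), bipartite graphs, this work |
| n ≤ W ≤ n² | Ω(n^{4/3}W^{1/3}) | O(n^{12/7}W^{1/7}), bipartite graphs, this work |

*Table 1: Worst-case number of edges in a smallest preserver.*

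### 1.1 Our Contributions and Technique

Our main example shows that a constant fraction of the iterations can be forced to produce entirely new matchings, however ties are broken.

**Theorem 1.1.** *Let q be a positive integer with 12q ≤ min{W, n, (nW)^{1/3}}. There is a bipartite graph with at most n vertices and weights in {1,…,W} in which q of the shifts have unique optimal matchings. These matchings are pairwise disjoint and have at least n/8 edges each.*

*Hence the worst-case size of a smallest preserver is Θ(nW) for W ≤ √n, and Ω(n^{4/3}W^{1/3}) for √n ≤ W ≤ n².*

The same example is optimal for all W once a very small error is allowed.

**Theorem 1.2.** *Let 0 < ε ≤ 1/2. Every graph has an ε-preserver with O(n·min{W, n, ε^{−1/2}}) edges. This is optimal up to a constant factor, even for bipartite graphs, whenever ε ≥ (nW)^{−2/3}, or W ≤ √n, or W ≥ n².*

This suggests that the exact answer is always n·min{W,n}. For bipartite graphs it is not.

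**Theorem 1.3.** *Every bipartite graph has a preserver with O(min{n^{9/7}W^{4/7}, n^{12/7}W^{1/7}}) edges.*

So in bipartite graphs o(nW) edges suffice once W = ω(n^{2/3}), and Ω(n²) edges can be necessary if and only if W = Ω(n²).

Our last result concerns the number of calls. A reduction is *edge-local* if the contribution of an input edge to an unweighted instance depends only on that edge and on earlier answers (Definition 5.1). Gadgets, contractions and adaptivity are unrestricted.

**Theorem 1.4.** *Let 16 ≤ W ≤ n. Every deterministic edge-local reduction to maximum cardinality matching that computes φ(0),…,φ(W−1) needs, in the worst case, instances with Ω(nW/log n) vertices in total. This holds even for bipartite inputs.*

The algorithm of [9] is edge-local and uses at most nW vertices in total, so it is within a factor O(log n) of optimal for this task.

The idea behind Theorem 1.1 is to divide a quadratic cost by a large integer h. Rounding the quotient would destroy strict convexity. Instead we give each vertex h copies and let the copies record the remainder. The weights are then small integers, yet they differ from the exact quotients only by vertex potentials. For Theorem 1.3, we bound the number of vertices at which three nearby optima are forced to use three different edges.

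Two questions remain open. We do not determine the size of exact preservers for √n < W < n², and we do not know whether Theorem 1.3 holds for general graphs.

### 1.2 Related Work

Reductions with W cardinality computations were also given by Kao, Lam, Sung and Ting [11] for bipartite graphs and by Pettie [16] for general graphs. A recent preprint [15] gives an almost-linear-time cardinality algorithm for general graphs. A single optimum can be found with only logarithmic dependence on W, in O(m√n log(nW)) time in general graphs [6] and, for polynomially bounded W, in m^{1+o(1)} time in bipartite graphs [4]. Here m = |E|. Our bounds do not apply to that task.

The sequence of optimal k-edge matchings is studied by Rosenmann [17] and by Kaibel and Walter [10]. Hassin and Rubinstein [8] show that one matching can approximate every μ(k) within a factor 1/√2. Theorem 1.2 gives the cost of moving this factor to 1 − ε when any subgraph is allowed.

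The word "preserver" comes from the distance preservers of Coppersmith and Elkin [5], whose lower bounds also use strict convexity. Our count of triples resembles Bodwin's argument for directed distance preservers [3]. Its last step is the pigeonhole argument of Beame and Huynh-Ngoc [2] for three permutations. The upper bound in Theorem 1.2 applies the standard approximation of a concave function by chords (see Rote [18]). Theorem 1.4 uses the usual fooling set for set disjointness [12].

## 2 Our Method and Preliminaries

All our proofs compare matchings through vertex potentials. This section collects the classical facts that we need.

**Shifts and cardinalities.** Let d_k = μ(k) − μ(k−1). Call k ≥ 1 a *corner* if d_k > d_{k+1}.

**Proposition 2.1.** *The following hold in every graph.*

(i) *W ≥ d_1 ≥ d_2 ≥ … ≥ 0.*

(ii) *For the indices k with d_k > 0, there are matchings with k edges and weight μ(k) whose vertex sets form a chain.*

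(iii) *φ(λ) = max_k (μ(k) − λk), and the maximum is attained at k when d_{k+1} ≤ λ ≤ d_k. Also μ(k) = min_λ (φ(λ) + λk), where λ ranges over the shifts.*

(iv) *A subgraph is a preserver if and only if it preserves φ at all shifts, and if and only if it preserves μ at all corners.*

*Proof.* Let M and M′ be heaviest matchings of their respective sizes, with |M| < |M′|. Their symmetric difference contains an M-augmenting path. Switching both matchings along this path keeps their total weight. For sizes k and k+1, both new matchings must again be heaviest, which gives (ii). For sizes k−1 and k+1, we see that the heaviest weight is concave in the size, which gives (i). Part (iii) follows from (i) and the integrality of the d_k.

The first equivalence in (iv) follows from (iii). For the second, μ_G is linear between corners and constant after the last one, while μ_H is concave, nondecreasing and at most μ_G. ∎

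**Duality.** We use Egerváry's theorem (see [19]) in the following form.

**Proposition 2.2.** *If G is bipartite, then for every shift λ there are integers y_v ≥ 0 with Σ_v y_v = φ(λ) such that the slack y_a + y_b − w(ab) + λ of every edge ab is nonnegative. Every edge of a λ-optimal matching has slack zero.*

**Gallai–Edmonds decomposition.** In an unweighted graph F, let 𝓔 be the set of vertices missed by some maximum matching, and let 𝓞 be the set of their neighbours outside 𝓔. By the *decomposition* of F we mean 𝓞 together with the vertex sets of the components of F[𝓔]. The Gallai–Edmonds theorem [7, 13] implies that these components have odd size and that, if there are c of them, every maximum matching misses exactly c − |𝓞| vertices.

**Proposition 2.3.** *Let F ⊆ F′ have the same vertex set. If every edge of F′ that leaves a component of F[𝓔] ends in 𝓞, then F′ has the same decomposition as F.*

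*Proof.* Every matching of F′ misses a vertex in at least c − |𝓞| of these components. So the maximum matchings of F are maximum in F′, and no maximum matching of F′ misses a vertex outside 𝓔. Hence 𝓔 is unchanged. By the hypothesis, so are its components and its neighbours. ∎

## 3 Our construction

Let q be as in Theorem 1.1. Put

h = ⌈12q²/W⌉,  C = ⌈12q²/h⌉,  z = ⌊n/(4qh)⌋.

Since 12q ≤ W, we have h ≤ q. Also C ≤ W and Ch ≤ 13q². Finally,

4qh ≤ 4q + 48q³/W ≤ n/3 + n/36,

so z ≥ 1 and qhz ≥ n/8.

**The base graph.** Each side is a copy of {1,…,2q} × {0,…,h−1}. Join the left vertex (x,s) to the right vertex (x′,s′) when

q < x + x′ ≤ 2q  and  h divides (x+x′)² + s + s′.

The weight of this edge is

(3.1)  C − ((x+x′)² + s + s′)/h.

The subtracted integer lies between 1 and 6q²/h ≤ C/2. So the weights lie in {1,…,C}.

**The graph G.** Replace each vertex by z copies. Replace each edge by an arbitrary perfect matching between the copies of its endpoints, with the same weight. Copies keep the coordinates (x,s) of their original. The graph G has 4qhz ≤ n vertices.

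For q < t ≤ 2q, let N_t be the set of edges of G with x + x′ = t. A vertex (x,s) with x < t lies on exactly one such edge, since x′ and s′ are then determined. Thus N_t is a perfect matching of the vertices with x < t, and

|N_t| = (t−1)hz ≥ n/8.

The q matchings N_t partition the edges of G.

### 3.1 Correctness of our construction

**Lemma 3.1.** *For each t there is a shift λ < W for which N_t is the unique λ-optimal matching. Moreover, every matching M satisfies*

(3.2)  w_λ(N_t) − w_λ(M) ≥ |N_t ∖ M|/h.

*Proof.* Let θ = ⌊(3t²−2)/h⌋ and λ = C − θ. We have 1 ≤ θ ≤ C, so 0 ≤ λ < W. Give the vertex (x,s), on either side, the potential

p(x,s) = (t² + hθ)/2 − 2tx − s.

Since 3t² − 1 − h ≤ hθ ≤ 3t² − 2, we get

- p(x,s) ≤ −1 if x ≥ t;
- p(x,s) ≥ 2t − (h+1)/2 − (h−1) ≥ 1 if x < t, because t > h.

By (3.1), every edge e with endpoints (x,s) and (x′,s′) satisfies

(3.3)  h(w(e) − λ) = p(x,s) + p(x′,s′) − (x + x′ − t)².

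Sum (3.3) over N_t and over M. Then h(w_λ(N_t) − w_λ(M)) is the sum of the following terms:

- p(v), for each vertex v with x < t that M misses;
- −p(v), for each vertex v with x ≥ t that M covers;
- (x + x′ − t)², for each edge of M ∖ N_t.

Every term is at least 1, and there is at least one term if M ≠ N_t. This proves uniqueness.

For an edge of N_t ∖ M, its left endpoint is either missed by M or covered by an edge of M ∖ N_t. Different edges give different terms, so (3.2) follows. ∎

Every preserver therefore contains all the N_t, and has at least qn/8 edges. Take the largest admissible q. If no positive q is admissible, the claimed lower bounds are only Ω(n), and a graph of ⌊n/2⌋ disjoint edges gives them. This proves Theorem 1.1.

The freedom in the construction also limits implicit representations of the matchings.

**Corollary 3.1.** *Fix δ > 0 and let 12 ≤ W ≤ n^{1/2−δ}. An encoding from which an optimal matching for each shift can be recovered, without access to G, needs Ω(nW log n) bits in the worst case.*

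*Proof.* Take q = ⌊W/12⌋, so that z ≥ n/(8q²) ≥ n^{2δ}. The base graph has at least q²h edges, and each is replaced in one of z! ways. The encoding determines every N_t, and hence all these choices. So it needs Ω(q²hz log z) = Ω(nW log n) bits. ∎

### 3.2 Approximate preservers

**Lemma 3.2.** *For 0 < ε ≤ 1/2, there is a bipartite graph in which every ε-preserver has Ω(n·min{W, n, (nW)^{1/3}, ε^{−1/2}}) edges.*

*Proof.* Let q be one twelfth of this minimum, rounded down. If q = 0, use ⌊n/2⌋ disjoint edges of weight 1. Otherwise construct G as above, and let H be an ε-preserver.

Fix t, put k = |N_t|, and take λ from Lemma 3.1. There is a matching M ⊆ H with |M| ≤ k and w(M) ≥ w(N_t) − εCk. Since λ ≥ 0, we also have w_λ(M) ≥ w_λ(N_t) − εCk. By (3.2),

|N_t ∖ M| ≤ εChk ≤ 13εq²k ≤ k/2.

So H contains at least half of each N_t, and has at least qn/16 edges. ∎

**Lemma 3.3.** *For 0 < ε ≤ 1/2, every graph has an ε-preserver with O(n/√ε) edges.*

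*Proof.* Assume that G has an edge, and let r = ⌈ε^{−1/2}⌉. For each i ≥ 0 with 2^i ≤ n/2, put β = μ(2^i)/2^i. Every k ∈ (2^i, 2^{i+1}] has 0 ≤ d_k ≤ β. Group these indices by the pair

(⌊rk/2^i⌋, ⌊r·d_k/β⌋).

Both entries are monotone in k. So there are at most 2r+1 groups, and each is an interval (a,b].

Let H consist of one heaviest edge and, for each group (a,b], a matching that attains μ(b). It has O(Σ_i r·2^i) = O(rn) edges, and μ_H agrees with μ at both ends of each group. For a < k < b, concavity gives

μ(k) − μ_H(k) ≤ (k−a)(d_{a+1} − d_b) ≤ (2^i/r)(β/r) ≤ εμ(k).

Beyond the last group, μ is constant. ∎

The upper bounds O(nW) and O(n²) hold already for exact preservers. Under each of the three conditions in Theorem 1.2, the term (nW)^{1/3} can be dropped from the minimum in Lemma 3.2. This proves Theorem 1.2.

## 4 Sparser preservers for larger weights

In this section G is bipartite, with sides A and B. An edge is *forced* at a corner k if it lies in every matching with k edges and weight μ(k). A vertex of A *branches* at three corners if it has three distinct edges, one forced at each of them.

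**Lemma 4.1.** *Let k_1, k_2, k_3 be distinct corners, and let λ_j = d_{k_j}. Suppose that |k_i − k_j| ≤ K and |λ_i − λ_j| ≤ D for all i and j. Then at most 4K³D vertices branch at these corners.*

*Proof.* The λ_j are distinct integers, so D ≥ 1. Take matchings M_1, M_2, M_3 of sizes k_1, k_2, k_3 from Proposition 2.1(ii). Each M_j is λ_j-optimal. Let y^j be a dual solution for λ_j from Proposition 2.2, and let σ_j(e) be the slack of e under it. We will give each branching vertex a label and show that the labels are distinct.

**Paths.** The vertex sets of M_i and M_j are nested. So M_i ⊕ M_j consists of |k_i − k_j| ≤ K paths, which we call *ij-paths*, and some cycles. Switching both matchings along one of the cycles keeps their sizes and their total weight, so both remain heaviest. Hence no such cycle passes through a branching vertex. Each branching vertex therefore lies on one 12-path, one 23-path and one 13-path.

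**Clusters.** Since y^j ≥ 0,

Σ_{e∈M_i} σ_j(e) ≤ w_{λ_j}(M_j) − w_{λ_j}(M_i).

Adding the same inequality with i and j exchanged gives

(4.1)  Σ_{e∈M_i} σ_j(e) + Σ_{e∈M_j} σ_i(e) ≤ (λ_i − λ_j)(k_j − k_i) ≤ KD.

Call an edge of M_1 ∪ M_2 ∪ M_3 *loose* if one of its three slacks is positive. Slacks are integers, so by (4.1) there are at most 3KD loose edges. The components of M_1 ∪ M_2 ∪ M_3 that remain after deleting these edges are the *clusters*.

The label of a branching vertex consists of its cluster and its three paths. The loose edges cut the 12-paths into at most K + 3KD ≤ 4KD pieces, each inside one cluster. So at most 4KD pairs of a cluster and a 12-path occur, and at most 4K³D labels occur.

**Distinctness.** Suppose that two branching vertices u ≠ u′ have the same label. For each j, define a digraph R_j on A. It has an arc a → a′ when some b ∈ B satisfies

ab ∈ E ∖ M_j,  σ_j(ab) = 0,  a′b ∈ M_j.

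Fix i ≠ j and put δ = y^i − y^j. Every edge ab satisfies

(4.2)  σ_i(ab) − σ_j(ab) = δ(a) + δ(b) + λ_i − λ_j.

Thus δ is constant on the A-vertices of a cluster, and δ(u) = δ(u′).

Traverse the ij-path through u and u′ in the direction in which its M_i-edges go from A to B. For consecutive vertices a, b, a′ with a ∈ A, equation (4.2) gives

δ(a′) − δ(a) = σ_j(ab) + σ_i(a′b) ≥ 0.

Between u and u′ these increments sum to zero, so both slacks vanish at every step. Each step thus gives an arc a → a′ of R_j and an arc a′ → a of R_i. We conclude that u reaches u′ in one of R_i and R_j, and that u′ reaches u in the other.

This holds for all three pairs {i,j}. If no R_j had paths in both directions between u and u′, the directions would properly 2-colour a triangle. So some R_j has a closed walk through u, and hence a directed cycle through u.

This directed cycle is an M_j-alternating cycle on which σ_j vanishes. Switching M_j along it keeps its vertex set and its weight, and removes its edge at u. But that edge is forced at k_j, a contradiction. ∎

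**Proof of Theorem 1.3.** Replace G by an inclusion-minimal preserver. By Proposition 2.1(iv), every edge is now forced at some corner. Assign it to one such corner. Edges with a common endpoint are assigned to different corners.

Let L = min{n,W}, and let r be a positive integer. Group the corners k by the pair (⌊rk/n⌋, ⌊r·d_k/W⌋). There are at most 2r+1 groups. Within a group, the values k are distinct and differ by less than n/r. The values d_k are also distinct, and differ by less than W/r. So a group contains at most (L/r)³ triples of corners.

A vertex of A with ℓ edges assigned to a group branches at no fewer than ℓ(ℓ−1)(ℓ−2)/6 ≥ ℓ − 2 of its triples. By Lemma 4.1, the number of edges assigned to the group is at most

2n + (L/r)³ · 4(n/r)³(W/r).

The total is O(rn + L³n³W/r⁶). Taking r = ⌈(L³n²W)^{1/7}⌉ gives O(n(L³n²W)^{1/7}), which is the stated bound. ∎

## 5 The number of cardinality computations

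**Definition 5.1.** An *edge-local reduction* is a deterministic procedure of unlimited computing power. It knows V and W, and learns about E only through calls.

A call specifies a vertex set V′ and a fixed set of edges on V′. For each possible weighted input edge, it also specifies a set of edges on V′ that this edge *generates*. All these choices may depend on earlier answers. The *instance* is the union of the fixed edges and the edges generated by E.

The answer consists of:

- the decomposition of the instance;
- a spanning subgraph F of the instance that has at most 2|V′| edges and the same decomposition;
- for each non-fixed edge of F, an input edge that generates it.

The reduction must be correct for every choice of valid answers.

Such an F exists: take the final matching, Hungarian forest and blossom circuits of Edmonds' algorithm [7]. Any such F contains a maximum matching of the instance.

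The algorithm of [9] fits this definition, with W calls on at most n vertices each. An edge enters its working graph according to its endpoints and weight, the current duals and the current blossoms. The iteration can then be carried out on F together with the matching inherited from the previous iteration.

**The inputs.** Let q = ⌊W/8⌋ − 1, p = ⌊n/4⌋ and K = 8q + 8 ≤ W. The graph G_0 consists of the following disjoint edges:

- u_i v_i, of weight K, for 1 ≤ i ≤ p;
- a_j a′_j and b_j b′_j, each of weight 8j, for 1 ≤ j ≤ q.

It has 2p + 4q ≤ n vertices. Let X and Y be sets of pairs (i,j). The bipartite graph G(X,Y) is obtained by adding a_j u_i for each (i,j) ∈ X, and b_j v_i for each (i,j) ∈ Y. An added edge with index j has weight K/2 + 4j + 1 ≤ W.

**Lemma 5.1.** *G(X,Y) and G_0 have the same function φ if and only if X ∩ Y = ∅.*

*Proof.* Suppose that (i,j) ∈ X ∩ Y, and let λ = 8j. Some λ-optimal matching of G_0 contains u_i v_i and misses a_j and b_j. Replacing u_i v_i by a_j u_i and b_j v_i increases w_λ by 2.

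Now suppose that X ∩ Y = ∅. For λ ≥ K both values are zero, so let λ < K. Put

y(a_j) = y(b_j) = max{8j − λ, 0},  y(u_i) = y(v_i) = (K − λ)/2,

and put y = 0 elsewhere. This is a feasible dual solution for G_0 of value φ_{G_0}(λ). An added edge with index j has slack |8j − λ|/2 − 1. This slack is always at least −1, and it is at least 1 unless |8j − λ| < 4.

At most one j satisfies |8j − λ| < 4. If none does, y is feasible for G(X,Y). If one does, then y(u_i) = y(v_i) > 2. For each i, move one unit from v_i to u_i if (i,j) ∈ X, and from u_i to v_i otherwise. Since X and Y are disjoint, all slacks become nonnegative. The dual value is unchanged, so the added edges do not increase φ(λ). ∎

**Proof of Theorem 1.4.** For each X, run the reduction on G(X, Xᶜ), where Xᶜ is the complement of X, with some choice of valid answers. By Lemma 5.1 it outputs φ_{G_0}.

Suppose that two sets X ≠ X′ give the same sequence of answers. Then the calls are also the same. Consider the union of the two input graphs. For each call, its instance is the union of the two instances. This union contains F, and each of its edges that leaves a component of F[𝓔] ends in 𝓞. By Proposition 2.3, the common answer is valid for the union too.

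The reduction therefore outputs φ_{G_0} on G(X ∪ X′, Xᶜ ∪ X′ᶜ). These two sets intersect, which contradicts Lemma 5.1. So there are 2^{pq} different answer sequences.

Let S bound the total number of vertices in the calls of any run. We may assume S ≤ nW ≤ n². The answer to a call on V′ can then be written with O(|V′| log n) bits, using a length determined by the call. So every answer sequence can be written with O(S log n) bits. Hence S = Ω(pq/log n) = Ω(nW/log n). ∎
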